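# PAC Security of Random Transformation: A Short Proof by Change of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main security guarantee of the DAUnTLeSS framework of Xiao and Devadas, the lower bound on the number of samples needed to invert a secret random transformation. The proof covers every dimension and every adversary, with the original constants. It tests a decoder on $d$ independent challenges and bounds one determinant moment from both sides. It uses no packing set, Fano inequality, random matrix norm bound or entropy computation. It also shows that the guarantee holds when the adversary knows all training plaintexts.

## 1 Introduction

In the DAUnTLeSS framework [XD21], a user mixes private samples with public ones, applies one secret random transformation to all of them, and sends the results to a server for training. Security is measured by probably approximately correct (PAC) inference resistance: an adversary who has seen $m$ transformed samples should be unable to recover a new sample within error $\epsilon$ with probability $1-\delta$.

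The main guarantee is [XD21, Corollary 2], restated below as Theorem 1. It gives an explicit range of $m$ for which recovery is impossible. Xiao and Devadas derive it by dividing a lower bound on the information an adversary needs (their Theorem 3) by an upper bound on the information in one sample (their Theorem 4). This takes a matrix norm estimate, a covering of the key space by packing sets, a continuous Fano inequality and a computation of Gaussian entropies.

### 1.1 Challenges

**Arbitrary Decoders:** The adversary need not estimate the key, and its decoder need not be linear. The distribution of the decoder's input also changes with the key, which makes two keys hard to compare.

**Average Success:** The success probability is averaged over the key, so the adversary may give up on some keys. For this reason the intermediate Theorem 3 of [XD21] is false when read literally (Section 5), and a proof of the sample bound cannot rely on it in that form.

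### 1.2 Paper Organization and Contributions

We avoid both difficulties by bounding a high moment of the success probability of a single decoder. Section 2 explains the idea and Section 3 states the theorem. The whole proof is in Section 4. Section 5, which the proof does not use, treats the two mutual information bounds of [XD21]. Section 6 discusses earlier work and Section 7 concludes.

## 2 Warm-up: Finite Fields

Let the key $V$ be a uniform invertible $d\times d$ matrix over $\mathbb F_q$, and encode a uniform row vector $s$ as $sV^{-1}$. Stack $d$ independent challenges into a matrix $S$. Conditional on $S$ being invertible, $SV^{-1}$ is independent of $S$. So the probability that $S$ is invertible and a fixed decoder recovers all its rows is at most $q^{-d^2}$. This leaves room for a union bound over nearly $q^{d^2}$ decoders.

Over the reals we do the same, with the weight $|\det S|^d$ in place of the condition that $S$ is invertible.

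## 3 Random Transformation and PAC Security

We use the model of [XD21, Section 4.3]. Vectors are rows, $\|\cdot\|$ is the Euclidean norm, and all sets and maps are Borel. The standard normal distribution function is $\Phi$, and $\log$ may be taken to base $2$ or $e$.

**Data:** A mixed sample is $s=s_a+s_p$. Its public part $s_a\sim N(0,\tau_a I_d)$ and private part $s_p\sim N(0,\tau_p I_d)$ are independent. Put $\tau=\tau_a+\tau_p$.

**Transformation:** The key $V$ is uniform on $[-\beta,\beta]^{d\times d}$ and independent of the data. The transformation is $T(s)=\sigma(sV^{-1})$, where $\sigma$ is any map from $\mathbb R^d$ to a finite set $\mathcal K$. Thus $V^{-1}$ is the weight matrix $W$ of [XD21].

**Definition 1 (PAC Approximation).** *An adversary, possibly randomized, observes $(s_a,T(s_a+s_p))$ for $m$ independent mixed samples. It then receives $T(s)$ for a fresh mixed sample $s$ and outputs $\hat s$. It achieves $(\epsilon,\delta)$-PAC approximation if*
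$$\Pr(\|\hat s-s\|<\epsilon)\ge 1-\delta,$$
*where the probability is over the key, the samples and the adversary's coins.*

**Theorem 1 ([XD21, Corollary 2]).** *Let $\epsilon,\Delta,c>0$ and*
$$\delta=\Big(1-\Phi\Big(\frac{2\epsilon c}{\sqrt\tau\,\Delta}\Big)\Big)\Big(1-2d\,e^{-c^2/(2d\beta^2)}\Big). \tag{1}$$
*No adversary achieves $(\epsilon,\delta)$-PAC approximation if*
$$m\le\frac{d^2\log(\beta/\Delta)-1}{\log|\mathcal K|+\frac d2\log(\tau/\tau_p)}. \tag{2}$$

## 4 Privacy Analysis

Write $v$ for the volume of the unit ball of $\mathbb R^d$, and put $C=\binom{2d}{d}\le 2^{2d-1}$. A *decoder* is any map $g:\mathbb R^d\to\mathbb R^d$. Its success probability at the key $V$ is
$$p_g(V)=\Pr_s\big(\|g(sV^{-1})-s\|<\epsilon\big).$$

### 4.1 A Determinant Moment

The first lemma says that random vectors from a set of large volume have a large determinant.

**Lemma 1.** *Let $F\subset\mathbb R^d$ be bounded, with volume $pv>0$. If the $d$ rows of $S$ are independent and uniform in $F$, then $\mathbb E|\det S|^d\ge 2^{-d^2}p^d$.*

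*Proof.* For $d=1$ the mean is smallest when $F=[-p,p]$, where it equals $p/2$.

Let $d\ge2$ and let $s$ be uniform in $F$. A linear map of determinant $1$ changes neither side of the claim, so we may assume $\mathbb E[s^Ts]=\lambda I_d$. Among sets of volume $pv$, the centered ball of radius $p^{1/d}$ minimizes the mean of $\|s\|^2$. Hence $d\lambda\ge p^{2/d}d/(d+2)$.

Since the rows are independent, the $d!$ terms in the expansion of $\det S$ are orthogonal, each with second moment $\lambda^d$. Therefore
$$\mathbb E(\det S)^2=d!\,\lambda^d\ge\frac{d!\,p^2}{(d+2)^d}\ge 4^{-d}p^2,$$
using $d!\ge((d+1)/e)^d\ge((d+2)/4)^d$. Jensen's inequality with exponent $d/2$ gives the claim. ∎

The second lemma bounds the same moment from above on the event that every row is decoded.

**Lemma 2.** *Let $\beta=1/\sqrt d$. Let the rows $s_1,\dots,s_d$ of $S$ be uniform in the unit ball, independent of each other and of $V$. For a decoder $g$, let $E$ be the event that $\|g(s_jV^{-1})-s_j\|<\epsilon$ for all $j$. Then*
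$$\mathbb E\big[\mathbf 1_E|\det S|^d\big]\le C(\sqrt d\,\epsilon)^{d^2}.$$

*Proof.* Among the $2d$ rows of $V$ and $S$, choose $d$ that form a matrix $M$ with $|\det M|$ largest. Almost surely $M$ is invertible. All rows have norm at most $1$, so $|\det M|\le1$. Write the other $d$ rows as $QM$. By Cramer's rule and maximality, $Q\in[-1,1]^{d\times d}$.

Fix one of the $C$ possible choices of rows. On the region where this choice is made, use $(M,Q)$ as coordinates, so that $dV\,dS=|\det M|^d\,dM\,dQ$. We have $V=P_1M$ and $S=P_2M$, where each row of $P_1$ and $P_2$ is a specified row of $I_d$ or of $Q$. In particular,
$$SV^{-1}=P_2P_1^{-1}\quad\text{depends only on } Q.$$
So $Q$ determines all $d$ answers of the decoder. For fixed $Q$, the event $E$ confines $S$ to a product of $d$ balls of radius $\epsilon$, which has volume $v^d\epsilon^{d^2}$.

If $P_2$ is singular, the integrand vanishes. Otherwise, for fixed $Q$, substitute $S=P_2M$, with $dS=|\det P_2|^d\,dM$:
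$$|\det S|^d\,dV\,dS=|\det P_2|^d|\det M|^{2d}\,dM\,dQ=|\det M|^{2d}\,dS\,dQ\le dS\,dQ.$$
Summing over the choices of rows gives
$$\int_E|\det S|^d\,dV\,dS\le C\,2^{d^2}v^d\epsilon^{d^2}.$$
Divide by the total volume $(2/\sqrt d)^{d^2}v^d$ of the domain of $(V,S)$. ∎

### 4.2 PAC Security

Together the lemmas limit any short list of decoders, even if the best one is chosen with knowledge of the key. Theorem 1 needs only the case $\mu=1$ below. The general case is used in Section 5.

**Theorem 2.** *Let $s\sim N(0,\tau I_d)$, let $g_1,\dots,g_N$ be decoders, and let $\mathcal A$ be a set of keys of probability $\mu>0$. Put*
$$\alpha=\mathbb E\big[\max_i p_{g_i}(V)\,\big|\,V\in\mathcal A\big],\qquad \rho=2\sqrt d\,\epsilon\,(CN/\mu)^{1/d^2}.$$
*Then*
$$\alpha^2\le\Pr(\|s\|<\rho). \tag{3}$$

*Proof.* The Gaussian density decreases with $\|s\|$, so it is a mixture of uniform distributions on centered balls. The left side of (3) is convex in the law of $s$ and the right side is linear. It thus suffices to prove (3) for $s$ uniform in a centered ball. Rescaling $s$, $\epsilon$ and $\rho$ together, we may take this to be the unit ball. Rescaling $V$, we may take $\beta=1/\sqrt d$. The decoders absorb both rescalings.

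Fix a decoder $g$. Given $V$, the event $E$ of Lemma 2 has probability $p_g(V)^d$. Given also $E$, the rows of $S$ are independent and uniform in a set of volume $p_g(V)v$. Lemmas 1 and 2 give
$$2^{-d^2}\,\mathbb E\big[p_g(V)^{2d}\big]\le\mathbb E\big[\mathbf 1_E|\det S|^d\big]\le C(\sqrt d\,\epsilon)^{d^2}.$$
By Jensen's inequality,
$$\alpha^{2d}\le\frac1\mu\sum_{i=1}^N\mathbb E\big[p_{g_i}(V)^{2d}\big]\le\rho^{d^2}.$$
Hence $\alpha^2\le\min(1,\rho^d)=\Pr(\|s\|<\rho)$. ∎

It remains to insert the parameters.

**Corollary 1.** *If $2N/\mu\le(\beta/\Delta)^{d^2}$ and $\delta$ is given by (1), then $\alpha<1-\delta$.*

*Proof.* We may assume $\delta\ge0$, which means $c\ge\beta\sqrt{2d\ln(2d)}$. We have
$$C/2\le4^{d-1}\le(2\ln(2d))^{d^2/2}.$$
The last step is immediate for $d=1$. For $d\ge2$ it follows from $2d-2\le d^2/2$ and $\ln(2d)\ge1$. Consequently
$$\rho\le2\epsilon\sqrt{2d\ln(2d)}\;\beta/\Delta\le2\epsilon c/\Delta.$$
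Let $q$ be the first factor in (1), so that $q>0$ and $q\ge\delta$. Bounding $\|s\|$ below by the absolute value of one coordinate in (3), we get
$$\alpha^2\le1-2q<(1-q)^2\le(1-\delta)^2.\qquad∎$$

*Proof of Theorem 1.* Condition on the adversary's coins and on both parts of all $m$ training samples. This does not change the joint law of $V$ and the challenge $s$. The list $z\in\mathcal K^m$ of transformed training samples is now a function of $V$. The adversary outputs $g_z(sV^{-1})$, where $g_z$ applies $\sigma$ and then the adversary's rule for the list $z$. So its success probability is at most $\mathbb E\max_z p_{g_z}(V)$.

By (2), $2|\mathcal K|^m\le(\beta/\Delta)^{d^2}$. Corollary 1, with $N=|\mathcal K|^m$ and $\mu=1$, shows that the conditional success probability is less than $1-\delta$. Averaging removes the conditioning. ∎

Since $C\le2^{d^2}$, the same argument gives, for every $m$,
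$$\Pr(\|\hat s-s\|<\epsilon)^2\le\Pr\big(\|s\|<4\sqrt d\,|\mathcal K|^{m/d^2}\epsilon\big). \tag{4}$$
We conditioned on the training plaintexts, so (4) and Theorem 1 hold even if the adversary knows them. The term $\frac d2\log(\tau/\tau_p)$ can also be deleted from (2).

## 5 Mutual Information Bounds

We now turn to the two intermediate theorems of [XD21]. Since $\sigma$ is fixed, information about the transformation is information about $V$. Their Theorem 4 bounds the information in one sample by the denominator of (2). It follows from the independence of $s_a$ and $V$:
$$I\big(V;s_a,T(s)\big)=I\big(V;T(s)\mid s_a\big)\le\log|\mathcal K|.$$

Let $G:\mathcal K\to\mathbb R^d$ be the random rule that the adversary builds from its observations. Their Theorem 3 asserts that $(\epsilon,\delta)$-PAC approximation, with $\delta$ as in (1), forces
$$I(V;G)\ge d^2\log(\beta/\Delta)-1. \tag{5}$$
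Its proof sets the error probability in Fano's inequality to zero, which presumes that $G$ is almost surely accurate for the realized key. Under that hypothesis, (5) is the case $\eta=0$ of the following statement. Here $h$ is the binary entropy.

**Proposition 1.** *Let $\delta$ be given by (1), and let $\eta=\Pr\big(p_{G\circ\sigma}(V)<1-\delta\big)$. Then*
$$I(V;G)\ge(1-\eta)\big(d^2\log(\beta/\Delta)-1\big)-h(\eta).$$

Average success alone is not enough for (5), although it is enough for Theorem 1.

**Proposition 2.** *There are parameters satisfying (1) and an adversary satisfying Definition 1 for which (5) fails.*

The proofs are in Appendices A and B.

## 6 Related Works

**PAC Security and Instance Encoding:** The model and the statement of Theorem 1 are due to Xiao and Devadas [XD21]. Theirs is the only earlier argument for it that we know. They later developed general reconstruction bounds based on $f$-divergences [XD23] and, with Suh, studied the possibility of learnable encryption [XSD24]. The mean squared error bounds of [MGKS23, HLM26] concern an encoder known to the adversary. Small-ball probabilities replace packing sets in the estimation lower bounds of [DW13, CGZ16, XR17].

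**Integral Geometry and Repeated Queries:** The tools in Section 4 are classical. Lemma 1 is a weak form of Busemann's random simplex inequality [Bus53], and its second moment computation goes back to Blaschke. The substitution in Lemma 2 is a coordinate form of the Blaschke–Petkantschin formula. Combining these two tools is the standard route to the Busemann–Straus and Grinberg inequality for moments of sections [BS60, Gri91]. Dann, Paouris and Pivovarov [DPP16] extend that inequality to functions and derive small-ball estimates, and their work is the closest to ours in technique. Choosing a largest minor to bound coefficients is also standard; see [Knu85]. Testing a short message against many independent queries is familiar in communication complexity, and appears for matrix problems over $\mathbb F_2$ in [NR19]. Our contribution is to apply these ideas to the graph of an arbitrary decoder and obtain Theorem 1 from them.

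## 7 Conclusion

The sample bound of DAUnTLeSS rests on two facts. Once the training plaintexts are fixed, the observations select one of at most $|\mathcal K|^m$ decoders. For challenges uniform in a ball, the success probability of each decoder has a $2d$-th moment of order at most $\epsilon^{d^2}$. Neither fact uses the secrecy of the private training samples, so measuring the benefit of data mixing requires a bound finer than (2).

## A Proof of Proposition 1

*Proof.* For a fixed decoder $g$, the set $\mathcal A=\{V:p_g(V)\ge1-\delta\}$ has probability less than $2(\Delta/\beta)^{d^2}$. Otherwise Corollary 1 with $N=1$ would give a contradiction. So the event $p_{G\circ\sigma}(V)\ge1-\delta$ has some probability $u\le2(\Delta/\beta)^{d^2}$ under the product of the laws of $V$ and $G$. Under their joint law it has probability $1-\eta$. The data processing inequality for relative entropy gives
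$$I(V;G)\ge(1-\eta)\log\frac{1-\eta}{u}+\eta\log\frac{\eta}{1-u}\ge(1-\eta)\log\frac1u-h(\eta).$$
The claim follows because $\log2\le1$. ∎

## B Proof of Proposition 2

*Proof.* Take $d=\beta=1$, $\tau_a=\tau_p=1/2$, $c=2$ and $\Delta=\epsilon<1$. Then $\delta=(1-\Phi(4))(1-2e^{-2})$ is positive and does not depend on $\epsilon$. Fix $L\ge1$ with $\Pr(|s/V|>L)\le\delta/4$. Let $\sigma$ clip its input to $[-L,L]$ and round it to the nearest multiple of $\epsilon/2$.

The function
$$w\mapsto\mathbb E[s_a\sigma(sw)]=\tfrac12\mathbb E[s\,\sigma(sw)]$$
is continuous by dominated convergence. It is also strictly increasing. Indeed, for $w<w'$ we have $s\,\sigma(sw)\le s\,\sigma(sw')$, with strict inequality on an interval of $s$ for which the jump at $\epsilon/4$ separates $sw$ from $sw'$. By the law of large numbers, the observations therefore give a consistent estimate of $1/V$, and hence of $V$.

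Take $m$ large, and round this estimate to the nearest multiple $\hat V$ of $\epsilon/(4L)$ in $[-1,1]$. Then $\hat V$ takes at most $9L/\epsilon$ values, and $|\hat V-V|\le\epsilon/(2L)$ except with probability $\delta/4$. Outside the two exceptional events, the rule $k\mapsto k\hat V$ has error at most $\epsilon/4+\epsilon/2<\epsilon$.

Using an independent coin, let $G$ be the zero map with probability $\delta/2$, and this rule otherwise. The total failure probability is at most $\delta$. Conditioning on the coin gives
$$I(V;G)\le(1-\delta/2)\log(9L/\epsilon).$$
For small $\epsilon$ this is less than $\log(1/\epsilon)-1$, the right side of (5). ∎
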